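# Additivity of Single-Letter Formulas for Product Sources with Application to Key Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which formulas of the form $\sup_U\{\sum_j a_jI(U;Y_j)-\sum_i b_iI(U;Z_i)-\mu I(U;X)\}$, with one auxiliary variable $U$ generated from $X$, are additive over all finite product sources. For every choice of weights, additivity is shown to be equivalent to tensorization of the associated data processing inequality. We then determine all additive formulas with $\mu\le0$ or $\beta\le0$, where $\beta=\sum a_j-\sum b_i-\mu$. This range includes the Lagrangians of one-way key generation against eavesdroppers with side information. Apart from trivial cases, only two families in it are additive: those of Brascamp–Lieb type, and those with one receiver, one eavesdropper and $\mu,\beta\ge0$. For $\mu,\beta>0$ we find additive formulas with any number of receivers and eavesdroppers, and the exact condition $\mu\beta\ge b_1b_2$ for one receiver and two eavesdroppers. Finally, we construct an entropy functional with fixed classical channels whose local minimizers tensorize but whose global minimizers do not.

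## I. Introduction

In secret key agreement with one-way communication, a terminal describes its observation $X$. The description should be short, informative about the receiver's observation $Y$, and uninformative about the eavesdropper's observation $Z$ [2]. Liu, Cuff and Verdú [1] proved that the factors of a product source can be processed separately without loss. For degraded sources, their theorem says that

$$\sup_{U-X-(Y,Z)}\{(1+\eta)I(U;Y)-I(U;Z)-\eta I(U;X)\}\tag{1}$$

is additive for every price $\eta\ge0$ of communication. They deduced that the secret key per bit of communication tensorizes. They also proposed the principle that rate splitting is optimal in most problems with single-letter solutions, and noted one simple formula that cannot solve any coding problem because it fails to tensorize.

These observations raise the question of which formulas are additive. We study it for the extension of (1) to $k$ receivers, $\ell$ eavesdroppers and arbitrary weights:

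$$F=\sup_U\Big\{\sum_{j=1}^k a_jI(U;Y_j)-\sum_{i=1}^\ell b_iI(U;Z_i)-\mu I(U;X)\Big\},\tag{2}$$

where $a_j,b_i>0$ and $\mu\in\mathbb R$. Put

$$A=\sum_j a_j,\qquad B=\sum_i b_i,\qquad \beta=A-B-\mu .$$

One can regard $\mu$ as the weight of an eavesdropper who sees everything, and $\beta$ as the weight of one who sees nothing. Formulas built from differences of mutual informations, such as (1), have $\beta=0$.

We first prove the principle of [1] for the class (2): if such a formula solves a coding problem for all sources, then rate splitting is optimal for it. Our main result then lists all additive formulas with $\mu\le0$ or $\beta\le0$. In particular, (1) ceases to be additive, at every price $\eta$, once the weight of $Y$ or of $Z$ is divided between two arbitrary channels. When $\mu$ and $\beta$ are both positive, further additive formulas appear. There we obtain an exact answer for $k=1$, $\ell=2$, and only partial answers in general.

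Two additive families were known. The case $\ell=0$ is the tensorization behind hypercontractivity and the Brascamp–Lieb inequality [4], [5]. The case $k=\ell=1$ with $\mu,\beta\ge0$ rests on the Csiszár–Körner–Marton sum identity; see [3, Ch. 15], [6] and [1]. Beigi and Gohari [4] showed in general how additivity yields tensorization. Cross, Li and Smith [7] classified the formulas for two-output channels whose additivity follows from a fixed standard identification of the auxiliaries. Our negative results concern additivity itself, whatever the method of proof. Nair and Yazdanpanah [8] obtained non-additivity for particular three-receiver functionals from erasure channels, and such channels also settle our easy cases.

The difficult case has several heavily weighted receivers and one eavesdropper. Nair [9], [10] proposed testing additivity by checking whether products of local optimizers are local optimizers, and suggested that this local property may imply the global one. The recent counterexample to the optimality of Marton's region was found through a failure of the local property [11]. In our case with $\mu=0$, the local test is passed and additivity holds whenever one source is binary, yet additivity fails. A separation of this kind was known for the minimum output entropy of quantum channels [12], [13].

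*Organization.* Section II contains the definitions and basic tools. Section III presents the main results. Sections IV and V construct the two counterexamples on which the classification depends. Section VI discusses what remains open, and the appendices contain the deferred proofs.

## II. Preliminaries

### A. Basic Setup

All alphabets are finite and logarithms are to base 2. A *family* $W$ consists of channels from $X$ to $Y_1,\dots,Y_k,Z_1,\dots,Z_\ell$. A *source* is a pair $P=(p,W)$, where $p$ is the law of $X$. We write $J(U)$ for the expression in braces in (2). Its supremum over all $U$ that are conditionally independent of the outputs given $X$ is $F(P)$. Only the marginal channels matter, and $F(P)\ge0$.

Define

$$\Phi_W(p)=\sum_j a_jH(Y_j)-\sum_i b_iH(Z_i)-\mu H(X).$$

Then $J(U)=\Phi_W(p)-\mathbb E\,\Phi_W(p_{X|U})$. Hence $\Phi_W(p)-F(p,W)$ is the lower convex envelope of $\Phi_W$ at $p$.

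### B. Product Sources

In the product family $W\otimes W'$, the channels act independently on $X$ and $X'$, and each output is paired with its primed counterpart. Put $P\otimes P'=(p\otimes p',W\otimes W')$. We call the weights *additive* if

$$F(P\otimes P')=F(P)+F(P')\quad\text{for all }P,P'.$$

The inequality "$\ge$" always holds, by using independent auxiliaries.

For any joint law $q$ of $(X,X')$,

$$\Phi_{W\otimes W'}(q)=\Phi_W(q_X)+\Phi_{W'}(q_{X'})-G(q),\tag{3}$$

where

$$G(q)=\sum_j a_jI(Y_j;Y_j')-\sum_i b_iI(Z_i;Z_i')-\mu I(X;X').$$

Under $q$, any channel output of $X'$ is an admissible auxiliary for $(q_X,W)$, and vice versa. We write $J$ and $J'$ for the two objectives. If $S-X-X'-S'$ is a Markov chain, then

$$I(S;X')+I(X;S')\le I(X;X')+I(S;S'),\tag{4}$$

because the difference between the two sides is $I(X;X'|S,S')$.

**Lemma 1.** *Fix $W,W'$. If $G(q)\le F(q_X,W)+F(q_{X'},W')$ for every $q$, then $F$ is additive on all pairs of sources with these families.*

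*Proof.* By (3), $\Phi_{W\otimes W'}(q)$ is at least the sum of the two convex envelopes evaluated at the marginals of $q$. This sum is convex in $q$, so it also bounds the convex envelope of $\Phi_{W\otimes W'}$ from below. Evaluate at $p\otimes p'$. ∎

To disprove additivity we use the following notion. A *gap* consists of families $W,W'$, real functions $\varphi,\varphi'$ on their input alphabets, and a joint law $q$ with

$$\Phi_{W\otimes W'}(q)+\mathbb E_q[\varphi(X)+\varphi'(X')]<\min_p\{\Phi_W(p)+\mathbb E_p\varphi\}+\min_{p'}\{\Phi_{W'}(p')+\mathbb E_{p'}\varphi'\}.\tag{5}$$

**Lemma 2.** *Let $\ell\ge1$ and $\mu,\beta\ge0$. If the weights are not additive, there is a gap. If there is a gap, there is a source $P$ with $F(P)=0<F(P\otimes P)$.*

*Proof.* See Appendix A. ∎

### C. Elementary Cases

**Example 1 (Additive weights).** The weights are additive in each of the following cases.

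- If $\ell=0$, then $J(X')\ge G(q)$ by data processing, and Lemma 1 applies.
- If $\mu\ge A$, then $F\equiv0$.
- If $\mu\le-B$, then $J(X)-J(U)\ge-(B+\mu)H(X|U)\ge0$. Thus $F=J(X)$, which is additive.

**Example 2 (Erasure sources).** Let $X$ be a fair bit. Let each $Y_j$ reveal $X$ with probability $e$, and let $Z_i$ reveal it with probability $f_i$. Otherwise the output is erased. If $Ae=\mu+\sum_i b_if_i$, then $J\equiv0$. For the product of two such sources, $U=X\oplus X'$ gives

$$J(U)=Aee'-\mu-\sum_i b_if_if_i'.$$

This is positive in three situations.

1. If $-B<\mu<0$, take $e=0$ and $f_i=f=-\mu/B$ in both sources. Then $J(U)=Bf(1-f)$.
2. If $\mu<A$ and $\beta<0$, take $e=1$ and $f_i=f=(A-\mu)/B$ in both sources. Again $J(U)=Bf(1-f)$.
3. Suppose $\mu,\beta\ge0$, and the eavesdroppers split into two groups with total weights $B_1,B_2$ satisfying $B_1B_2>\mu\beta$. In source $t\in\{1,2\}$, let group $t$ see $X$, let the other group see nothing, and take $e=(\mu+B_t)/A$. Then $J(U)=(B_1B_2-\mu\beta)/A$.

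## III. Main Results

### A. Rate Splitting and Tensorization

**Theorem 1.** *For any weights, the following are equivalent.*

1. *The weights are additive.*
2. *$F(P^{\otimes n})=nF(P)$ for all $P$ and $n$.*
3. *For every $P$, if $F(P)=0$ then $F(P\otimes P)=0$.*

*Proof.* Clearly 1) implies 2), and 2) implies 3). Suppose that 1) fails. By Example 1, $\ell\ge1$ and $-B<\mu<A$. If $\mu<0$ or $\beta<0$, the first two cases of Example 2 violate 3). Otherwise Lemma 2 shows that 3) fails. ∎

*Remark 1.* The asymptotic value of a block coding problem satisfies 2) by definition. Therefore a non-additive formula (2) cannot be that value for all sources. Statement 3) says that the inequality

$$\sum_j a_jI(U;Y_j)\le\sum_i b_iI(U;Z_i)+\mu I(U;X)\quad\text{for all }U$$

tensorizes. The theorem thus reverses the passage from additivity to tensorization in [1], [4].

### B. Classification

**Theorem 2.** *Suppose $\mu\le0$ or $\beta\le0$. The weights are additive if and only if at least one of the following holds:*

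1. *$\ell=0$;*
2. *$\mu\ge A$ or $\mu\le-B$;*
3. *$k=\ell=1$, $\mu\ge0$ and $\beta\ge0$.*

*Proof.* Cases 1) and 2) are Example 1. Case 3) is contained in part 1) of Theorem 3 below.

Suppose that none of the three holds. If $\mu<0$ or $\beta<0$, use Example 2. We may therefore assume $\mu,\beta\ge0$ and $\mu\beta=0$. Then $A\ge B>0$, so $k\ge1$. If $\ell\ge2$, the third case of Example 2 applies.

There remains $\ell=1$, $k\ge2$. Giving receivers $2,\dots,k$ the same channel reduces this to $k=2$. Section IV constructs a gap when $\beta=0$, and Section V constructs one when $\mu=0$. Lemma 2 completes the proof. ∎

The consequence for key generation persists when a second auxiliary is allowed. For two receivers and one eavesdropper, let $\mathcal R(P)$ be the set of pairs $(R,r)$ satisfying

$$R\le\min_j I(V;Y_j|U)-I(V;Z|U),\qquad r\ge I(U,V;X)-\min_j I(U,V;Y_j)$$

for some $(U,V)-X-(Y_1,Y_2,Z)$. With one receiver, this formula gives the region of key rates $R$ and communication rates $r$ [2], and its maximal ratio $R/r$ tensorizes [1].

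**Corollary 1.** *For every $\eta>0$ there is a source $P$ with two receivers and one eavesdropper such that $R\le\eta r$ throughout $\mathcal R(P)$, while $\mathcal R(P\otimes P)$ contains a pair with $R>\eta r$.*

*Proof.* See Appendix B. ∎

### C. Additive Formulas with Several Eavesdroppers or Receivers

**Theorem 3.** *Let $\mu,\beta\ge0$.*

1. *If $k=1$ and $\mu\beta\ge\sum_{i<i'}b_ib_{i'}$, the weights are additive.*
2. *If $k=1$ and $\ell=2$, they are additive if and only if $\mu\beta\ge b_1b_2$.*
3. *If $k\ge2$, $\mu>0$, and $a_j\big(2\mu-(k-2)B\big)\ge2(\mu+B)^2$ for every $j$, they are additive.*

*Proof.* We verify the hypothesis of Lemma 1 by averaging over several choices of auxiliary. Fix $q$, and write $I=I(X;X')$, $F=F(q_X,W)$ and $F'=F(q_{X'},W')$.

1\) Add to the list of eavesdroppers a constant $Z_\bot$ with weight $b_\bot=\beta$, and $Z_\top=X$ with weight $b_\top=\mu$. The weights $b_s$ of the extended list sum to $A$. Put $M_{st}=I(Z_s;Z_t')$. Then

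$$F\ge J(Y')=AI(Y;Y')-\sum_s b_sI(Z_s;Y'),$$

$$F'\ge\sum_s\frac{b_s}{A}J'(Z_s)=\sum_s b_sI(Z_s;Y')-\frac1A\sum_{s,t}b_sb_tM_{st}.$$

Adding these gives

$$F+F'-G(q)\ge\frac1A\sum_{\{s,t\}}b_sb_t\Delta_{st},\qquad \Delta_{st}=M_{ss}+M_{tt}-M_{st}-M_{ts},$$

where the sum is over unordered pairs of distinct indices.

We have $\Delta_{\bot\top}=I$ and $\Delta_{\bot i}\ge0$, and (4) gives $\Delta_{\top i}\ge0$. For two of the original eavesdroppers, data processing and (4) give

$$M_{ii'}+M_{i'i}\le M_{i\top}+M_{\top i}\le I+M_{ii},$$

so $\Delta_{ii'}\ge-I$. The sum is therefore at least $(\mu\beta-\sum_{i<i'}b_ib_{i'})I\ge0$.

2\) Combine part 1) with the third case of Example 2.

3\) Put $\nu=\mu+B$, $m_j=I(Y_j;Y_j')$ and $v_j=I(Y_j;X')+I(X;Y_j')\ge2m_j$. By (4) and data processing,

$$J(X')+J'(X)\ge\sum_j a_jv_j-(2\mu+B)I-\sum_i b_iM_{ii},$$

$$J(Y_j')+J'(Y_j)\ge2a_jm_j-\nu v_j .$$

Give the first inequality weight $\pi_0=\mu/(2\mu+B)$, and each of the other $k$ weight $\pi_1=\nu/(k(2\mu+B))$. These weights sum to one, so

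$$F+F'\ge\sum_j\big[(\pi_0a_j-\pi_1\nu)v_j+2\pi_1a_jm_j\big]-\mu I-\sum_i b_iM_{ii}.$$

The hypothesis implies $\mu a_j\ge\nu^2$, hence $\pi_0a_j\ge\pi_1\nu$. The bracket is thus at least $[2(\pi_0+\pi_1)a_j-2\pi_1\nu]m_j$. This coefficient is at least $a_j$ exactly when $a_j(2\nu-kB)\ge2\nu^2$, which is the hypothesis. Hence $F+F'\ge G(q)$. ∎

*Remark 2.* The threshold in part 2) is also exact for the multi-letter limit $\lim_n F(P^{\otimes n})/n$. In the third case of Example 2, every eavesdropper sees either $X$ or nothing. The case $\ell=0$ then shows that the limit vanishes for each factor, although it is positive for their product.

### D. Local and Global Tensorization

**Theorem 4.** *Let $\mu=0$, $\ell=1$, $k\ge2$, and $a_j>b_1$ for every $j$.*

1. *Let $p$ and $p'$ be local minimizers, with full support, of $\Phi_W+\mathbb E\varphi$ and $\Phi_{W'}+\mathbb E\varphi'$. Then $p\otimes p'$ is a local minimizer of the left side of (5).*
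2. *$F(P\otimes P')=F(P)+F(P')$ whenever $X'$ is binary.*
3. *There is a family $W$ such that, for every $\varphi$, all local minimizers of $\Phi_W+\mathbb E\varphi$ have full support. Yet for some $\varphi$ and some global minimizer $p$, the product $p\otimes p$ is not a global minimizer of the two-letter functional.*

*Proof.* See Appendix C. ∎

## IV. A Gap from Sparse Graphs

Both constructions use random hashing. Write $\imath(\xi)=-\log P_\xi(\xi)$ and $x^+=\max\{x,0\}$. Since $\vartheta^+\le\log(1+2^\vartheta)$, Jensen's inequality gives, for any random variable $\vartheta$,

$$\mathbb E\,\vartheta^+\le\log(1+\mathbb E\,2^\vartheta).\tag{6}$$

The following estimate is standard.

**Lemma 3.** *Let $h$ be a uniformly random function into a set of size $2^d$, independent of $\xi$. Then*

$$\big|H(h(\xi)\mid h)-\mathbb E\min\{\imath(\xi),d\}\big|\le1 .$$

*Proof.* For a fixed value $x$, the probability of the fiber of $h$ containing $x$ has mean at most $P_\xi(x)+2^{-d}$. Jensen's inequality gives the lower bound. For the upper bound, fix $h$ and note that

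$$\imath(h(\xi))\le\min\{\imath(\xi),d\}+(\imath(h(\xi))-d)^+ .$$

The last term has mean at most 1 by (6). ∎

In this section $k=2$, $\ell=1$, $\beta=0$ and $\mu\ge0$. Write $b=b_1$ and $\theta_j=a_j/A$, so that $A=b+\mu$.

The input will be an edge of a sparse bipartite graph, and the receivers will see its two endpoints. A small set of edges can leave only one of the receivers with much uncertainty. The eavesdropper's channel penalizes large sets, but two independent uses of it remove the penalty.

### A. Construction

Let $L$ be a large multiple of 3, and put $N=2^{L^2}$ and $D_j=2^{L/\theta_j}$. All $O(1)$ terms are uniform in $L$ and in the input law.

There is a bipartite graph with $\lceil N/D_j\rceil$ vertices on side $j$ and the following two properties.

- Every degree on side $j$ lies in $[D_j/2,2D_j]$.
- Every set of $v$ vertices, $1\le v\le2N^{3/4}$, spans fewer than $10v$ edges.

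To see this, include each edge independently with probability $\rho=D_1D_2/N$. Since $D_j\ge2^L$, Chernoff's bound gives the first property with probability tending to one. The expected number of $v$-sets violating the second is at most

$$(2N)^v\binom{v^2}{10v}\rho^{10v}\le\big[2N(ev\rho/10)^{10}\big]^v\le(2/N)^v,$$

because $ev\rho/10\le N^{-1/5}$ for large $L$. The sum over $v$ tends to zero.

Let $X$ be an edge and $Y_j$ its endpoint on side $j$. The eavesdropper's channel draws $S\in\{1,2\}$ with probabilities $\theta_1,\theta_2$. It also draws a uniformly random function $h$ from the vertices into a set of size $N^{2/3}$. It outputs

$$Z=(S,h,h(Y_S)).$$

Put $\kappa=H(S,h)$. Since $a_j-b\theta_j=\mu\theta_j$,

$$\Phi_W(p)=-b\kappa-\mu\sum_j\theta_jH(X|Y_j)+b\sum_j\theta_jH(Y_j\mid h,h(Y_j)).\tag{7}$$

### B. One Letter

Fix $p$. For an edge $x=(y_1,y_2)$ in its support, put

$$\lambda_j=\log\frac{P_{Y_j}(y_j)}{p(x)}\ge0 .$$

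Then $\mathbb E\lambda_j=H(X|Y_j)$ and $\mathbb E2^{\lambda_j}\le2D_j$. By (6), $\mathbb E(\lambda_j-L/\theta_j)^+\le\log3$.

Call a vertex *heavy* if its probability is at least $N^{-3/4}$, and *light* otherwise. There are at most $2N^{3/4}$ heavy vertices, so every nonempty subgraph on them has a vertex of degree less than 20. Removing such vertices one at a time orients the edges between heavy vertices so that all out-degrees are less than 20.

Let $E$ be the event that both endpoints of $X$ are heavy. Charging each edge to its tail gives

$$\mathbb E\big[1_E\,2^{\min_j\lambda_j}\big]\le40 .$$

By (6), $\mathbb E[1_E\min_j\lambda_j]\le\log41$. Pointwise,

$$\sum_j\theta_j\lambda_j\le L+\sum_j\theta_j(\lambda_j-L/\theta_j)^++1_E\min_j\lambda_j+1_{E^c}L .$$

Taking expectations,

$$\sum_j\theta_jH(X|Y_j)\le L+L\sum_j\mathbb P[Y_j\text{ is light}]+O(1).$$

On the other hand, Lemma 3 with $d=2L^2/3$ gives

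$$H(Y_j\mid h,h(Y_j))\ge\mathbb E(\imath(Y_j)-d)^+-1\ge\frac{L^2}{12}\,\mathbb P[Y_j\text{ is light}]-1 .$$

For large $L$ we have $b\theta_jL^2/12\ge\mu L$ for both $j$. Substituting in (7) yields

$$\min_p\Phi_W(p)\ge-b\kappa-\mu L-O(1).\tag{8}$$

### C. Two Letters

Under $q$, let $X=X'$ be a uniform edge. Then $H(Z,Z')=2\kappa+H(X)-H(X|Z,Z')$, so

$$\Phi_{W\otimes W}(q)=-2b\kappa-A\sum_j\theta_jH(X|Y_j)+bH(X|Z,Z').$$

The degree bounds give $H(X|Y_j)\ge L/\theta_j-1$.

The graph has at most $4N$ edges. If $S=S'=j$, the expected number of edges consistent with $(Z,Z')$ is at most $2D_j+4N^{-1/3}$. If $S\ne S'$, it is at most

$$1+2(D_1+D_2)N^{-2/3}+4N^{-1/3}\le2 .$$

By Jensen's inequality,

$$H(X|Z,Z')\le\sum_j\theta_j^2\,\frac L{\theta_j}+O(1)=L+O(1).$$

Therefore

$$\Phi_{W\otimes W}(q)\le-2b\kappa-2\mu L-bL+O(1).$$

Together with (8), this is a gap for large $L$, with $\varphi=\varphi'=0$.

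## V. A Gap from Two Incompatible Secret Sharings

Now let $k=2$, $\ell=1$ and $\mu=0$, and write $b=b_1$. The input will consist of two secrets, each shared among $n$ parties. A receiver sees a hash of one party's view. The two sharing rules are unrelated, and this prevents two or more parties from jointly predicting the sum of the secrets.

### A. Construction

Choose positive integers $n_1,n_2$, and put $n=n_1+n_2$, $w_j=a_j/n_j$ and $w=\max\{w_1,w_2\}$. We require

$$3w\le b,\qquad (w_1+w_2)(n+1)>2wn.\tag{9}$$

By Dirichlet's approximation theorem, there are arbitrarily large pairs with $|n_2a_1/a_2-n_1|\le1/n_2$. For these, $w=\Theta(1/n)$ and $|w_1-w_2|=O(n^{-3})$, so (9) eventually holds. Fix such a pair.

Let $\zeta$ be a large integer. Put $\gamma=(n-1)\zeta$, and let $\Omega$ be the group $(\mathbb Z_2^\gamma)^n$. A subscript $c\in[n]$ selects a coordinate of an element of $\Omega$. Take $\epsilon>0$ sufficiently small in terms of $n$ and $|\Omega|$.

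For large $Q$ there are functions $K,K':[Q]^2\to\Omega$ with the following properties.

**(a)** In each row and each column of $K$ and of $K'$, every value has relative frequency within $(1\pm\epsilon)/|\Omega|$.

**(b)** Let $(x,y)$ be uniform on $[Q]^2$. For all maps $f,g:[Q]\to[Q]$, all rectangles $R=R_1\times R_2\subseteq[Q]^2$ and all $v\in\Omega$,

$$\Big|\mathbb P\big[(x,y)\in R,\ K(x,y)+K'(f(x),g(y))=v\big]-\frac{\mathbb P[(x,y)\in R]}{|\Omega|}\Big|\le\epsilon .$$

The same holds with $K$ and $K'$ exchanged.

Independent uniformly random functions have both properties with high probability. For (a), use Chernoff's bound. For (b), condition on $K'$. By Hoeffding's inequality each requirement fails with probability at most $2e^{-2\epsilon^2Q^2}$, and there are at most $Q^{2Q}4^Q|\Omega|$ requirements. Taking $f$ and $g$ constant shows that (b) also holds for $K$ alone.

Consider arrays $\alpha=(\alpha_{cc'})_{c\ne c'}$, indexed by $c,c'\in[n]$, with entries in $[Q]$. Let $\alpha_c=(\alpha_{cc'})_{c'\ne c}$ be row $c$. Let $\mathcal A$ be the set of arrays for which $K(\alpha_{cc'},\alpha_{c'c})$ takes a common value $\sigma(\alpha)$ for all $c<c'$. Define $\mathcal A'$ and $\sigma'$ in the same way from $K'$.

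The input is $X=(\alpha,\alpha')\in\mathcal A\times\mathcal A'$. The view of party $c$ is

$$\xi_c=(\alpha_c,\alpha'_c,C_c),\qquad C_c=\sigma_c(\alpha)+\sigma'_c(\alpha').$$

With $s=(n-1)\log Q$, it takes at most $2^{2s+\gamma}$ values. Put $d=s+\gamma+\zeta$.

Partition the parties, assigning $n_j$ of them to receiver $j$. That receiver observes

$$Y_j=(c,h,h(\xi_c)),$$

where $c$ is uniform among its parties and $h$ is a uniformly random function into a set of size $2^d$. The families $W$ and $W'$ both have this input alphabet and these receiver channels. The eavesdropper observes $\alpha$ in $W$ and $\alpha'$ in $W'$.

The entropies of $(c,h)$ add the same constant to both sides of (5), so we omit them below.

### B. A Prediction Bound

**Lemma 4.** *For each $c$, let $f_c(\cdot\mid\alpha_c)$ be any conditional law on $[Q]^{n-1}\times\mathbb Z_2^\gamma$. For $S\subseteq[n]$ with $|S|\ge2$, put*

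$$\Lambda_S(\alpha)=\max_{\alpha'\in\mathcal A'}\prod_{c\in S}2^\gamma f_c\big(\alpha'_c,\ \sigma_c(\alpha)+\sigma'_c(\alpha')\ \big|\ \alpha_c\big).$$

*If $u$ is the uniform law on $\mathcal A$, then $\mathbb E_u\Lambda_S\le2$.*

*Proof.* Take two elements of $S$, and for brevity call them $1<2$. Consider a game in which each player $c\in S$ sees $\alpha_c$ and independently draws an answer $(\alpha'_c,C_c)$ from $f_c$. The players win if

$$C_c=K_c(\alpha_{12},\alpha_{21})+K'_c(\alpha'_{12},\alpha'_{21})\quad\text{for all }c\in S.$$

Bounding the maximum in $\Lambda_S$ by a sum over all rows $(\alpha'_c)_{c\in S}$ gives

$$\mathbb E_u\Lambda_S\le2^{\gamma|S|}\,\mathbb P_u[\text{win}].$$

It suffices to bound the winning probability for deterministic strategies.

Let $\mathbb P$ be the uniform law on *all* arrays, and put $m=\binom n2$. By convexity, $\mathbb P[\mathcal A]\ge|\Omega|^{1-m}$. Also,

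$$\mathbb P[\mathcal A,\text{ win}]=\sum_{v,v'\in\Omega}\mathbb E\Big[1\{K'(\alpha'_{12},\alpha'_{21})=v'\}\prod_{c\in S}1\{C_c=v_c+v'_c\}\prod_{c<c'}1\{K(\alpha_{cc'},\alpha_{c'c})=v\}\Big].$$

We argue as in the counting lemma for quasirandom graphs. Take a pair $(c,c')\ne(1,2)$, and fix all entries of $\alpha$ except $\alpha_{cc'}$ and $\alpha_{c'c}$. Every factor other than $1\{K(\alpha_{cc'},\alpha_{c'c})=v\}$ depends on at most one of these two entries. Together those factors therefore define a rectangle. By (b), replacing the indicator by $1/|\Omega|$ changes the expectation by at most $\epsilon$. Doing this for each of the $m-1$ pairs in turn gives

$$\mathbb P[\mathcal A,\text{ win}]\le|\Omega|^{1-m}\,\mathbb P[\text{win}]+m|\Omega|^2\epsilon .$$

Next fix all entries except $x=\alpha_{12}$ and $y=\alpha_{21}$. Then $\alpha'_{12}=f(x)$ and $\alpha'_{21}=g(y)$ for some maps $f,g$. For each $v\in\Omega$, the event $R_v=\{C_c=v_c\text{ for all }c\in S\}$ is a rectangle, and

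$$\sum_v\mathbb P[R_v]=|\Omega|\,2^{-\gamma|S|}.$$

Applying (b) to each $R_v$ and summing gives $\mathbb P[\text{win}]\le2^{-\gamma|S|}+|\Omega|\epsilon$. Hence

$$\mathbb P_u[\text{win}]\le2^{-\gamma|S|}+(m+1)|\Omega|^{m+1}\epsilon\le2\cdot2^{-\gamma|S|}$$

by the choice of $\epsilon$. ∎

### C. One Letter

Fix an input law $p$ for $W$. Let $t=\log|\mathcal A|-H(\alpha)=D(p_\alpha\|u)$. Lemma 3 gives

$$\Phi_W(p)\ge Ad-A-b\log|\mathcal A|+bt-w\sum_c\mathbb E\,(d-\imath(\xi_c))^+.\tag{10}$$

Let $f_c$ be the conditional law of $(\alpha'_c,C_c)$ given $\alpha_c$, defined arbitrarily on rows of probability zero. Write

$$d-\imath(\xi_c)=\tau_c+\zeta+\omega_c,$$

where

$$\tau_c=s-\imath(\alpha_c),\qquad\omega_c=\gamma+\log f_c(\alpha'_c,C_c\mid\alpha_c).$$

We first bound the terms $\tau_c$. Since $\mathbb E2^{-\tau_c}\le1$, (6) gives

$$\mathbb E\tau_c^+\le s-H(\alpha_c)+1\le s-H(\alpha_c|\sigma)+1 .$$

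Under $u$ and given $\sigma$, the pairs $(\alpha_{cc'},\alpha_{c'c})$ with $c<c'$ are independent. By (a), the conditional probability of any value of $\alpha_c$ is at most $\big(\frac{1+\epsilon}{1-\epsilon}\big)^{n-1}2^{-s}\le2^{1-s}$. Thus

$$s-H(\alpha_c|\sigma)\le D(p_{\alpha_c|\sigma}\|u_{\alpha_c|\sigma}\mid p_\sigma)+1 .$$

Row $c$ is a function of the pairs containing $c$, and each pair contains two parties. By Shearer's inequality for divergence from a product measure [14], together with data processing, these divergences sum to at most $2D(p_{\alpha|\sigma}\|u_{\alpha|\sigma}\mid p_\sigma)\le2t$. Hence

$$\sum_c\mathbb E\tau_c^+\le2t+2n.\tag{11}$$

For the remaining terms, fix an input and let $S=\{c:\zeta+\omega_c>0\}$. If $|S|\le1$, then $\sum_c(\zeta+\omega_c)^+\le\zeta+\gamma=n\zeta$. Otherwise this sum is at most $n\zeta+\log\Lambda_S(\alpha)$. In both cases,

$$\sum_c(\zeta+\omega_c)^+\le n\zeta+\log\Big(1+\sum_{T:|T|\ge2}\Lambda_T(\alpha)\Big).$$

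For any positive function $g$ of $\alpha$, we have $\mathbb E_p\log g\le D(p_\alpha\|u)+\log\mathbb E_ug$. Lemma 4 therefore gives

$$\sum_c\mathbb E(\zeta+\omega_c)^+\le n\zeta+t+n+2.\tag{12}$$

Insert (11) and (12) into (10), and use $3w\le b$. We obtain

$$\min_p\Phi_W(p)\ge Ad-b\log|\mathcal A|-wn\zeta-A-w(3n+2).\tag{13}$$

By symmetry, the same bound holds for $W'$ with $\mathcal A'$ in place of $\mathcal A$.

### D. Two Letters

Under $q$, let $X=X'$ be uniform on $\mathcal A\times\mathcal A'$. The two eavesdropper outputs have joint entropy $\log|\mathcal A|+\log|\mathcal A'|$.

The two hash values at receiver $j$ have joint entropy at most $2d$. With probability $1/n_j$ both come from the same party, and their joint entropy is then at most $2s+\gamma=2d-(n+1)\zeta$. Therefore

$$\Phi_{W\otimes W'}(q)\le2Ad-b\log|\mathcal A|-b\log|\mathcal A'|-(w_1+w_2)(n+1)\zeta .$$

By (13), the sum of the one-letter minima exceeds this by at least

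$$\big[(w_1+w_2)(n+1)-2wn\big]\zeta-2A-2w(3n+2).$$

By (9), this is positive for large $\zeta$. We have a gap, again with $\varphi=\varphi'=0$.

## VI. Discussion

Theorem 2 is a converse to the rate splitting theorem of [1]. Among formulas (2) with $\beta=0$, expression (1) and its positive multiples are the only additive ones, apart from those in which $U=X$ or a constant $U$ is always optimal. For every other such formula, no converse proof can be valid for all sources.

Theorem 3 shows that the region $\mu,\beta>0$ is richer. For $k=1$, $\ell=2$ its additive part has a quadratic boundary, so it is not a finite union of polyhedral cones. We have not determined the boundary for $k=1$, $\ell\ge3$, or for $k\ge2$, $\ell\ge1$.

Sections IV and V show that two letters improve on one. They do not decide whether the multi-letter limit is additive for several receivers and one eavesdropper, or whether a different formula with more auxiliaries describes it. Their alphabets are also very large, and it would be useful to know whether additivity in the setting of Theorem 4 already fails for ternary sources.

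## Appendix A: Proof of Lemma 2

The direct sum below follows an idea of Fukuda and Wolf [15]. In the quantum setting, Cao [16] has derived a failure of tensorization from a failure of additivity.

Suppose $F(P\otimes P')>F(P)+F(P')$, and delete input symbols of probability zero. The convex envelope of $\Phi_W$ has a supporting hyperplane at the interior point $p$. Hence there is a function $\varphi$ with

$$\min\{\Phi_W+\mathbb E\varphi\}=\Phi_W(p)-F(P)+\mathbb E_p\varphi .$$

Choose $\varphi'$ similarly, and take $U$ with $J(U)>F(P)+F(P')$. Then (5) holds on average over the conditional laws $q=P_{XX'|U=u}$, so it holds for one of them.

Conversely, suppose there is a gap. Shift $\varphi$ and $\varphi'$ so that both minima are zero. Form the disjoint union of the two input alphabets, and let every output also reveal which part the input lies in. Consider a law that gives mass $\lambda$ to the first part. Its value of $\Phi+\mathbb E\varphi$ is the corresponding average over the two parts plus $\beta h_2(\lambda)\ge0$, where $h_2$ is the binary entropy. The minimum is thus still zero, so we may assume $W=W'$ and $\varphi=\varphi'$.

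Next perturb the family. With probability $\epsilon$, replace $Y_j$ by a uniform symbol of its alphabet. With probability $\epsilon$, replace $Z_1$ by a copy of $X$ written in a new, disjoint alphabet. Both sides of (5) are continuous in $\epsilon$, so the gap survives for small $\epsilon>0$.

Every local minimizer of $\Phi_W+\mathbb E\varphi$ now has full support, whatever $\varphi$ is. Indeed, move mass $t$ to an unused symbol. Each $H(Y_j)$ changes by $O(t)$. By concavity, each term $-b_iH(Z_i)$ and $-\mu H(X)$ increases by at most $O(t)$. The term $-b_1H(Z_1)$ contains $-b_1\epsilon H(X)$, which decreases by at least $b_1\epsilon t\log(1/t)-O(t)$. The functional therefore decreases for small $t$.

Let $p$ be a global minimizer and put $P=(p,W)$. The linear term cancels on averaging over $U$, so $F(P)=0$.

Let $\Psi(q)$ denote the left side of (5). It is smooth near $p\otimes p$. By (3), its derivative along the simplex vanishes there: $p$ is an interior minimizer, and each mutual information in $G$ attains its minimum value zero at $p\otimes p$. For small $t>0$, write

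$$p\otimes p=tq+(1-t)q_t,$$

where $q$ is the law in the gap and $q_t=p\otimes p+O(t)$. Let $U$ indicate the component of this mixture. Then

$$J(U)=\Psi(p\otimes p)-t\Psi(q)-(1-t)\Psi(q_t)=t\,[\Psi(p\otimes p)-\Psi(q)]+O(t^2),$$

which is positive for small $t$. ∎

## Appendix B: Proof of Corollary 1

Take $a_1=a_2=(1+\eta)/2$, $b_1=1$ and $\mu=\eta$. Then $J=\bar R-\eta\bar r$, where

$$\bar R(U)=\tfrac12\sum_jI(U;Y_j)-I(U;Z),\qquad \bar r(U)=I(U;X)-\tfrac12\sum_jI(U;Y_j).$$

Apply Appendix A to the gap of Section IV, in which already $W=W'$. Since $\mu>0$, the term $-\mu H(X)$ forces full support, so the eavesdropper need not be given a copy of $X$. Instead, compute $Z$ from the perturbed $Y_S$. This yields a source $P_0$ with $F(P_0)=0<F(P_0\otimes P_0)$. By data processing, $\bar R(U)\ge0$ for every auxiliary $U$ of $P_0$.

Define $P$ by adding a fair bit $E$, included in the input and in all outputs, which decides whether the two receivers of $P_0$ are exchanged. The terms $I(U;E)$ cancel in $\bar R$ and $\bar r$. Conditioning on $E$ therefore shows that $0\le\bar R(U)\le\eta\bar r(U)$ for every $U$. Every pair in $\mathcal R(P)$ satisfies

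$$R\le\bar R(U,V)-\bar R(U)\le\eta\,\bar r(U,V)\le\eta r .$$

For $P\otimes P$, take $U$ constant and $V=(E,E',V_0)$. Here $V_0$ is an auxiliary for $P_0\otimes P_0$ with $J>0$ when $E=E'$, and is constant otherwise. Then $J(V)>0$. By symmetry, the two receivers have equal mutual information with $V$. Hence $(\bar R(V),\bar r(V))$ belongs to $\mathcal R(P\otimes P)$, and $\bar R(V)>\eta\bar r(V)$. ∎

## Appendix C: Proof of Theorem 4

Write $b=b_1$.

1\) For a channel $T$, an input law $r$ of full support and a direction $\delta$ in the simplex, put

$$\chi_T^r(\delta)=\sum_y\frac{(\delta T)(y)^2}{(rT)(y)},$$

the sum being over reachable outputs. Up to a positive constant, this is the negative Hessian of the output entropy.

The second-order condition at $p'$ reads $\sum_ja_j\chi^{p'}_{Y'_j}\le b\chi^{p'}_{Z'}$. For $r$ near $p'$, all denominators change by factors close to one. Since $a_j>b$, it follows that $\chi^r_{Y_j'}\le\chi^r_{Z'}$ on a convex neighborhood of $p'$. Thus $H(Y'_j)-H(Z')$ is convex on that neighborhood.

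If $q$ is close to $p\otimes p'$, all conditional laws of $X'$ given $Y_j$ lie in this neighborhood. Hence $I(Y_j;Y'_j)\le I(Y_j;Z')$, and so $G(q)\le J(Z')$. By (3),

$$\Phi_{W\otimes W'}(q)\ge\mathbb E\,\Phi_W(q_{X|Z'})+\Phi_{W'}(q_{X'}).$$

The laws on the right are close to $p$ and $p'$ respectively. Adding the linear terms and using local minimality proves the claim.

2\) For a binary-input channel $T$ with output laws $P_0,P_1$, define

$$\psi_T(\lambda)=\sum_y(P_1(y)-\lambda P_0(y))^+,\qquad\lambda\ge0 .$$

Blackwell's theorem [17] states that $T$ is a degraded version of another binary-input channel $S$ if and only if $\psi_T\le\psi_S$.

The function $\max_j\psi_{Y'_j}$ is convex, piecewise linear and nonincreasing. It equals 1 at zero and is at least $(1-\lambda)^+$. It is therefore $\psi_{S'}$ for a channel $S'$, built as follows. Use one symbol for each kink $\lambda>0$, with $P_0$ equal to the jump in slope and $P_1=\lambda P_0$. Put the remaining masses of $P_0$ and $P_1$ on two separate symbols. Each $Y'_j$ is a degraded version of $S'$.

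Fix a joint law of $(V,X')$, and let $V-X'-T$. Then $I(V;T)$ is an average of divergences between mixtures of $P_0$ and $P_1$. It is thus an $f$-divergence between $P_1$ and $P_0$, for a smooth convex $f$ that does not depend on $T$. Consequently

$$I(V;T)=\int_0^\infty\big[\psi_T(\lambda)-(1-\lambda)^+\big]f''(\lambda)\,d\lambda .$$

The bracket is nonnegative, so $I(V;S')\le\sum_jI(V;Y'_j)$. Taking $V=Z$ gives

$$J(S')+J'(Z)\ge G(q)+\sum_j(a_j-b)I(Z;Y'_j)\ge G(q).$$

Lemma 1 completes the proof.

3\) Give receivers $2,\dots,k$ the same channel, and apply the construction of Appendix A to the gap of Section V. The resulting family has both stated properties. ∎
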